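\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{Oracle-Rate Bayesian Optimization under Unknown\\ Coordinate-Mixing Bi-Lipschitz Warps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input warping models a costly objective as $f=g\circ w$, where $g$ is smooth and $w$ is an unknown change of coordinates. A recent regret guarantee draws $w$ from a finite library of smooth maps and grows with the size of that library. We show that neither a library nor a smooth warp is needed. Let $g$ have bounded Mat\'ern-$\nu$ norm and depend on $d$ of the $D$ latent coordinates. Let $w$ be any $M$-bi-Lipschitz map, and suppose that $w$ preserves the facets of the domain or that $f$ has a maximizer away from the boundary. The warp may mix all coordinates. For every $\nu>0$, the minimax cumulative regret is then $\Theta(T^{(\nu+d)/(2\nu+d)})$. This is the order available to an oracle that is given $w$, although $f$ itself may be no smoother than Lipschitz. The main tool is a deterministic search that finds an approximate real zero of a polynomial, seen through an unknown bi-Lipschitz map, from polylogarithmically many constant-factor measurements. Two lower bounds show that the theorem fails without the inverse Lipschitz bound or without a boundary condition. The constants are very large, and the result is information-theoretic.
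\end{abstract}

\section{Introduction}

Bayesian optimization (BO) saves evaluations by exploiting smoothness. If an objective on $[0,1]^D$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a Mat\'ern-$\nu$ kernel, the optimal cumulative regret has exponent $(\nu+D)/(2\nu+D)$ \citep{scarlett2017,salgia2021}. This exponent tends to $1/2$ as $\nu$ grows.

Smoothness depends on coordinates, and the user rarely knows the right ones. Input warping therefore writes $f=g\circ w$ and infers $w$ from the data \citep{snoek2014}. \citet{ketabati2026} proved that GP-UCB can keep sublinear regret when it selects among $N$ smooth warps, with a bound proportional to $\sqrt N$. Their experiments compare against an oracle that is given the true warp. Their theorem makes no such comparison, and it rests on the fact that smooth warps leave $f$ smooth in the raw coordinates.

This leaves a basic question. If $f$ is smooth \emph{only} in unknown coordinates, how much of that smoothness can a policy use? Estimating the warp is unpromising, because a general $D$-dimensional warp is as hard to estimate as a Lipschitz function of $D$ variables. A warp that mixes coordinates also hides every line and slice of the latent space. We show that a policy can nevertheless use all of the smoothness. The paper has three parts.

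\textbf{Method.} Warp-Oblivious Level Search (WOLS) never estimates $w$, $g$ or $f$ as a function. It measures gaps and distances up to constant factors, which is information that a bi-Lipschitz map preserves.

\textbf{Theory.} WOLS has expected regret $O(T^{(\nu+d)/(2\nu+d)})$ when $g$ depends on $d\le D$ latent coordinates, uniformly over all $M$-bi-Lipschitz warps that satisfy a boundary condition (Theorem~\ref{thm:main}). This matches the lower bound for a known warp, so ignorance of the geometry costs only a constant factor. The proof rests on a query bound for real polynomials under unknown changes of variables (Theorem~\ref{thm:search}).

\textbf{Limits.} If $w$ is Lipschitz but $w^{-1}$ need not be, regret of order $T^{(2+D)/(4+D)}$ is unavoidable, however smooth $g$ is. Without the boundary condition, so is regret of order $T^{D/(D+1)}$ (Proposition~\ref{prop:lower}).

\section{Related Work}

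\paragraph{Known geometry.}
Regret analysis for kernel bandits begins with \citet{srinivas2010}. The Mat\'ern lower bound is due to \citet{scarlett2017}. It is matched up to logarithms by domain shrinking \citep{salgia2021} and by local polynomial fits \citep{liu2021}. \citet{ma2026} obtain the exact order for $\nu<2$ and a gap of $\sqrt{\log T}$ for $\nu\ge2$. To use smoothness above two, these methods fit linear models in known features. Such features are unavailable here.

\paragraph{Learned geometry.}
The closest work is \citet{ketabati2026}. For $N$ warps as smooth as the Sobolev order of the kernel, their bound is $\widetilde O(\sqrt N\,T^{1/2+D/(2\nu+D)})$. Other guarantees cover unknown length scales \citep{berkenkamp2019} and unknown linear embeddings \citep{djolonga2013,wang2016}. In regression with composite functions, a rough inner map limits the attainable rate \citep{juditsky2009}.

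\paragraph{Metric methods.}
Lipschitz bandit algorithms tolerate any bi-Lipschitz warp and give $\widetilde O(T^{(1+D)/(2+D)})$ \citep{kleinberg2008}. Since $\nabla g$ vanishes at an interior maximizer, a grid combined with MOSS \citep{audibert2009} does better. It attains the oracle exponent up to $\nu=2$ and then stays at $T^{(2+D)/(4+D)}$. We know of no better earlier bound for coordinate-mixing bi-Lipschitz warps. Theorem~\ref{thm:main} improves this exponent for every $\nu>2$, including the common choice $\nu=5/2$.

\paragraph{Borrowed tools.}
Our induction adapts hypersurfaces of maximal contact and coefficient ideals from resolution of singularities \citep{hironaka1964,bierstone1997}, in the local style of \citet{greenblatt2008}. We control algebraic functions through their valence, as \citet{roytwarf1997} do. Sampling candidates and abandoning poor ones is standard for infinitely many arms \citep{berry1997}. Lemma~\ref{lem:descend} is related in spirit to search with lies \citep{pelc2002}. The new step is to show that a resolution procedure can be run with no access to the coordinates in which the function is algebraic.

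\section{WOLS Method \& Convergence}

Let $X=[0,1]^D$. We write $|\cdot|$ for the maximum norm and $B(z,r)$ for its closed balls. In round $t$ the policy evaluates $x_t\in X$ and observes $f(x_t)+\xi_t$. Given the past, $\xi_t$ is centered and $1$-sub-Gaussian. Put $f^\star=\max_Xf$ and $R_T=\sum_{t\le T}(f^\star-f(x_t))$. The objective is $f=g\circ w$, with both factors unknown. The policy knows $T$, $D$ and the parameters $\nu,d,M$ below.

\begin{assumption}[Latent smoothness]\label{ass:g}
The function $g:\R^D\to[-1,1]$ is continuous and depends on at most $d$ coordinates, where $1\le d\le D$. For every ball $B(z,r)$ there is a polynomial $p$ of degree at most $k=\lceil\nu\rceil$ with $|g-p|\le r^\nu$ on that ball.
\end{assumption}

\begin{lemma}[Mat\'ern functions qualify]\label{lem:matern}
A function of $d$ coordinates with Mat\'ern-$\nu$ RKHS norm at most $B_g$ satisfies Assumption~\ref{ass:g} after division by $CB_g$, where $C$ depends only on the kernel.
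\end{lemma}

\begin{assumption}[Warp regularity]\label{ass:w}
The map $w:X\to\R^D$ satisfies $M^{-1}|x-y|\le|w(x)-w(y)|\le M|x-y|$. In addition, at least one of the following holds:
\begin{enumerate}
\item[(a)] $w(X)$ is an axis-parallel box, and the preimage of each of its facets is a facet of $X$;
\item[(b)] $f$ has a maximizer at distance at least $1/M$ from $\partial X$.
\end{enumerate}
\end{assumption}

Case (a) contains the truncated Beta-CDF warps of \citet{ketabati2026}, and every bi-Lipschitz deformation that fixes $\partial X$. Case (b) allows any bi-Lipschitz embedding. We write $a\lesssim b$ for $a\le Cb$ with $C$ depending only on $(\nu,D,M)$, and $a\asymp b$ if also $b\lesssim a$.

\subsection{Local search through an unknown warp}

On a small ball $g$ is nearly a polynomial, and we want a point where it is close to a given level. Precise measurements at poor points cost too much regret. The search must therefore work with constant \emph{relative} accuracy.

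\begin{theorem}[Warp-oblivious zero finding]\label{thm:search}
Fix $D,M,k$ and $K\ge1$. There are a constant $C$ and a deterministic algorithm $\mathrm{Search}(x_0,h,\lambda)$, defined for $x_0\in X$, $0<h\le1/(4M^2)$ and $\lambda\ge2$, that always makes at most $Q(\lambda)=\lceil C\log^C(2\lambda)\rceil$ queries and has the following property.

Let $w$ be $M$-bi-Lipschitz and $z^\star\in w(X)$. Assume that $w$ satisfies Assumption~\ref{ass:w}(a) or that $B(z^\star,h)\subseteq w(X)$. Let $P$ be a real polynomial of degree at most $k$ with
\[
|P(z^\star)|\le K,\qquad \sup_{B(z^\star,h)}|P|\le K\lambda .
\]
Suppose that $w(x_0)\in B(z^\star,h)$, and that each query $x$ with $w(x)\in B(z^\star,h)$ is answered within a factor $K$ of $1+|P(w(x))|$. Then the algorithm queries a point $x$ with $w(x)\in B(z^\star,h)$ and $|P(w(x))|\le C$.
\end{theorem}

\subsubsection*{Why following values is not enough}
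Consider $P(z)=((z_1^2+\delta^2)z_2-\delta^2)^2+\eta(1-z_2)$ with $\eta$ tiny. Along the valley $z_2=\delta^2/(z_1^2+\delta^2)$ its value is within a factor two of $\eta$, except in the window $|z_1|\le\delta$. Values along the valley do not lead to this window. The steepness of the valley walls does, because it is governed by $z_1^2+\delta^2$. A warp changes steepness only by a constant factor.

The proof shows that such a guide always exists. Suppose that terms of order $\kappa$ dominate $P$ at the current scale. The radius at which lower-order terms take over can be measured. It is small only near a smooth hypersurface, and on that hypersurface it is comparable to a power of an algebraic function of one variable fewer. Reducing this function by recursion lowers $\kappa$.

The search cannot tell nearby branches of a valley apart. Every intermediate measurement is therefore a short list, of which one entry is right and the others are arbitrary. The next lemma prevents these lists from multiplying across scales.

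\begin{lemma}[Descent from list-valued measurements]\label{lem:descend}
Let $\Psi:X\to[r_{\min},\infty)$ be $M$-Lipschitz, with $r_{\min}>0$, and put $\theta=1/(40M^2)$. Call $(y,r')$ a \emph{stop} if $\Psi(y)\le r'$ and $\Psi>\theta r'$ on $B(y,Mr')\cap X$. Let an oracle return at most $L$ numbers at each point.

For $r\ge r_{\min}$, an algorithm $\mathrm{Descend}(x,r)$ consults the oracle at most $C\log^L(2r/r_{\min})$ times, always within $B(x,4Mr)$. It returns at most $C$ pairs $(y,r')$, each with $y\in B(x,4Mr)$ and $r'\le r$. Here $C=C(D,M,L)$. If $\Psi(x)\le r$ and every list received at a point $y$ meets $[\Psi(y),2\Psi(y)]$, then one of the pairs is a stop.
\end{lemma}

All proofs are in the appendices.

\subsection{The WOLS policy}

Fix an accuracy $\eps=2^{-j}$, $j\ge0$, and a level $\ell\in[-2,2]$. Put
\[
h=\frac{\eps^{1/\nu}}{4M^2},\qquad \mu(x)=1+\frac{|f(x)-\ell|}{\eps}.
\]
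The \emph{cost} of one evaluation at $x$ is $\eps\mu(x)$. The policy uses three nested subroutines. Their guarantees hold conditionally on the past.

\paragraph{Measure$(x,b)$, for an integer $b\ge1$.} For $i=j,j-1,\dots,0$, evaluate $x$ another $n_i=2(i+b+2)4^{j-i}$ times, and let $\bar y_i$ be the mean of these observations. Return $\hat\mu=2^i$ as soon as $|\bar y_i-\ell|>2^{i+1}\eps$ or $i=0$.

\begin{lemma}[Relative measurement]\label{lem:measure}
With probability at least $1-e^{-b}$ we have $\mu(x)/7\le\hat\mu\le\mu(x)$. The expected cost is $\lesssim b/(\eps\sqrt{\mu(x)})$. For each constant $C$, $\E\log^C(2\hat\mu)\lesssim\log^C(2\mu(x))$.
\end{lemma}

\paragraph{Trial.} Draw $x_0$ uniformly from $X$, set $\lambda=2\,\mathrm{Measure}(x_0,1)$, and run $\mathrm{Search}(x_0,h,\lambda)$ with a large constant $K$. Answer a query $x\in B(x_0,2Mh)$ by $\mathrm{Measure}(x,\lceil\log(4Q(\lambda))\rceil)$. Answer any other query by $\lambda$, without evaluating it. Return a measured query with the smallest answer, or $x_0$ if there is none.

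\begin{lemma}[One trial]\label{lem:trial}
A trial has expected cost $\lesssim1/\eps$. There is a constant $C_1\ge1$ such that, if $|f^\star-\ell|\le\eps$, the trial returns a point with $\mu\le C_1$ with probability $\gtrsim\eps^{d/\nu}$.
\end{lemma}

The cost has no logarithmic factor. Search is expensive only where $f$ is both steep and close to $\ell$, and smoothness of $g$ makes such places rare.

\paragraph{Test$(\ell,\eps,\delta)$, for $\delta\le1/2$.} For a large constant $C_2$, put $n=\lceil C_2\eps^{-d/\nu}\log(1/\delta)\rceil$ and $N=\lceil C_2n/(\delta\eps^2)\rceil$. Run up to $n$ trials. After each trial, \emph{audit} its output $x$: call $\mathrm{Measure}(x,b)$ for $b=1,2,\dots$ until an answer exceeds $C_1$. Stop and accept as soon as the audits have used $N$ evaluations in total. Reject if all $n$ audits end before then.

\begin{lemma}[Level test]\label{lem:test}
If $|f^\star-\ell|\le\eps$, the test accepts with probability at least $1-\delta$. If $\ell>f^\star+7C_1\eps$, it rejects with probability at least $1-\delta$. For every $\ell$, its expected cost is $\lesssim\eps^{-1-d/\nu}\delta^{-1}\log(1/\delta)$.
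\end{lemma}

\begin{algorithm}[t]
\caption{Warp-Oblivious Level Search}\label{alg:wols}
\begin{algorithmic}[1]
\REQUIRE $T,D,d,\nu,M$
\STATE Put $\eps_j=2^{-j}$, and let $J\ge0$ be least with $\eps_J^{-2-d/\nu}\ge T$
\STATE Put $A=\lceil14C_1\rceil$, $\gamma=d/(2\nu)$ and $\delta_j=2^{-(1+\gamma)(J-j)}/(8A+4)$
\LOOP
\STATE $\ell_0\gets0$ \COMMENT{a new pass begins; halt after the $T$th evaluation}
\FOR{$j=0,\dots,J$}
\STATE Run $\mathrm{Test}(\ell,\eps_j,\delta_j)$ for each $\ell\in\{\ell_j+i\eps_j:i\in\mathbb Z,\ |i|\le A\}\cap[-2,2]$
\STATE Let $\ell_{j+1}$ be the largest accepted level, or $\ell_j$ if none is accepted
\ENDFOR
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{WOLS cumulative regret}

\begin{theorem}[Oracle-rate regret]\label{thm:main}
Under Assumptions~\ref{ass:g} and~\ref{ass:w}, Algorithm~\ref{alg:wols} satisfies
\[
\E R_T\le C(\nu,D,M)\,T^{(\nu+d)/(2\nu+d)}\qquad\text{for every }T\ge1.
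\]
\end{theorem}

\begin{corollary}[Minimax regret]\label{cor:minimax}
Fix $\nu,B_g,\sigma>0$, $M\ge1$ and $1\le d\le D$, and let the noise be $N(0,\sigma^2)$. Consider all objectives $g_0(w_1(x),\dots,w_d(x))$ for which Assumption~\ref{ass:w} holds and $g_0$ has Mat\'ern-$\nu$ norm at most $B_g$. The minimax expected regret over this class is $\Theta(T^{(\nu+d)/(2\nu+d)})$, whether or not $w$ is revealed to the policy.
\end{corollary}

The squared exponential RKHS embeds in every Mat\'ern RKHS. For that kernel, regret $O(T^{1/2+\eta})$ is therefore attainable for each $\eta>0$.

\begin{remark}[The objective can be rough]
Let $g(z)=z_1$ on $X$ and $w(x)=(x_1+u(x),x_2,\dots,x_D)$, where $u$ is any $\frac12$-Lipschitz function vanishing on $\partial X$. Then $w$ satisfies Assumption~\ref{ass:w}(a) with $M=2$, and $f=x_1+u$. Up to scaling, the class thus contains a translate of a $D$-dimensional Lipschitz ball, even for $d=1$ and arbitrarily large $\nu$. The latent smoothness helps optimization although it does not help the estimation of $f$.
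\end{remark}

\paragraph{Size of the constant.}
The constant $C(\nu,D,M)$ comes from a nested recursion and is enormous. Theorem~\ref{thm:main} determines the dependence on $T$. It does not determine the dependence on $M$ or $D$, and WOLS is not a practical optimizer.

\section{Failure Cases}

Neither the inverse Lipschitz bound nor the boundary condition can be removed from Assumption~\ref{ass:w}.

\begin{proposition}[Weaker warps cost a power of $T$]\label{prop:lower}
Fix $\nu$, let $d=D$, and let the noise be standard Gaussian. In each case below there is a fixed smooth $g$ satisfying Assumption~\ref{ass:g} for which the bound holds for every policy and all large $T$.
\begin{enumerate}
\item[(i)] Over homeomorphisms of $X$ that fix $\partial X$ and are $M_0$-Lipschitz, for a suitable $M_0=M_0(D)$, the worst-case expected regret is $\Omega(T^{(2+D)/(4+D)})$.
\item[(ii)] For $D\ge2$, over all $2$-bi-Lipschitz maps $X\to\R^D$, it is $\Omega(T^{D/(D+1)})$.
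\end{enumerate}
\end{proposition}

The first exponent exceeds the oracle exponent when $\nu>2$, and the second when $\nu>D/(D-1)$.

\section{Conclusion}

Under Assumption~\ref{ass:w}, the order of the minimax regret depends on whether smooth coordinates exist, and not on whether the policy knows them. No finite library, parametric form, coordinate-wise structure or higher derivative of the warp is required. The same holds for unknown nonlinear low-dimensional structure. The sharp dependence on the distortion $M$, and a practical policy with the same exponent, remain open.

\appendix

\section{Problem Formulation and Definitions}

\subsection{Conventions and Classical Inequalities}

A \emph{constant} depends only on $D,M,\nu,k,K$ and on the constants in the hypotheses of the statement being proved. It never depends on $\lambda,\eps,T$ or the instance. The letters $C$ and $c$ denote large and small positive constants. In an expression $Cc$, the factor $C$ does not depend on $c$.

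For a nonzero polynomial $p$ of degree at most $k$ on a ball $B\subset\R^D$ of radius $r$, we use Markov's inequality and the Remez inequality of \citet{brudnyi1973}:
\begin{equation}\label{eq:classical}
\sup_B|\nabla p|\lesssim r^{-1}\sup_B|p|,\qquad
\vol\{z\in B:|p(z)|\le t\sup_B|p|\}\lesssim t^{1/k}\vol B .
\end{equation}
We also use the theorem of \citet{cartwright1935}; see \citet[Chapter~2]{hayman1994}. If $u(\zeta)=\sum_ja_j\zeta^j$ is holomorphic in the unit disc and takes no value more than $m$ times, then
\begin{equation}\label{eq:cartwright}
|u(\zeta)|\le C(m)\,(1-|\zeta|)^{-2m}\max_{j\le m}|a_j|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:matern}]
Extend the function to $g$ on $\R^d$ with the same RKHS norm. Then $\int|\hat g(\xi)|^2(1+|\xi|)^{2\nu+d}d\xi\le CB_g^2$. For $r\le1$, Cauchy--Schwarz and $k+1>\nu$ give
\[
\int|\hat g|\le CB_g,\qquad\int_{|\xi|>1/r}|\hat g|\le CB_gr^\nu,\qquad\int_{|\xi|\le1/r}|\xi|^{k+1}|\hat g|\le CB_gr^{\nu-k-1}.
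\]
Take for $p$ the degree-$k$ Taylor polynomial of the part of $g$ with frequencies $|\xi|\le1/r$. For $r>1$ take $p=0$.
\end{proof}

\subsection{Tame Functions}

For a box $S=v+\prod_i[-r_i,r_i]$, let $S_\CC$ be the closed complex polydisc with the same center and radii. Let $tS$ be the dilate of $S$ about its center. A real function on $S$ is \emph{tame} if it extends holomorphically to a neighborhood of $S_\CC$, and its graph over $S_\CC$ is a semialgebraic set defined by constantly many real polynomials of constant degree. A map is tame if its components are.

By quantifier elimination \citep{basu2006}, tameness is preserved by sums, products, derivatives, composition of maps between polydiscs, and passage to a uniquely determined holomorphic implicit function.

\begin{lemma}[Jets control tame functions]\label{lem:tame}
Let $F$ be tame on a box $R$. For every sufficiently large constant $m$, and every box $S=v+\prod_i[-r_i,r_i]$ with $2S\subseteq R$,
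\[
\sup_S|F|\asymp\max_{|\beta|\le m}|\partial^\beta F(v)|\,r^\beta .
\]
Moreover, $|\partial^\beta F|\,r^\beta\lesssim\sup_S|F|$ on $S_\CC$ for each multi-index $\beta$ of constant total order $|\beta|$.
\end{lemma}

\begin{proof}
Rescale so that $v=0$ and all $r_i=1$. Restrict $F$ to the disc cut from the interior of $2S_\CC$ by a complex line through $0$. Each level set of the restriction is semialgebraic of constant complexity, so it has at most a constant number $m$ of components \citep{basu2006}. The restriction is therefore constant or takes each value at most $m$ times. By \eqref{eq:cartwright},
\[
\sup_{\frac32S_\CC}|F|\lesssim\max_{|\beta|\le m}|\partial^\beta F(0)|.
\]
Normalize the maximum on the right to be $1$. By Montel's theorem, the holomorphic functions with this normalization and this bound form a compact family. No member vanishes identically on the real box $S$, so $\sup_S|F|\gtrsim1$. Cauchy's estimates give the last claim.
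\end{proof}

We write $J_r(v)=\max_{|\beta|\le m}|\partial^\beta F(v)|r^{|\beta|}$. Thus $J_r(v)\asymp\sup_{B(v,r)}|F|$ when $B(v,2r)\subseteq R$, and $J_r(v)\asymp J_{r'}(v)$ when $r\asymp r'$.

\subsection{Routines and Observable Quantities}\label{app:routines}

From here to the end of Appendix~\ref{app:search}, fix an instance of Theorem~\ref{thm:search}. Dilate both spaces by $1/h$, so that $h=1$.

A \emph{routine} is a program of constant length that acts on a list of points of $X$ and nonnegative numbers. Each instruction is applied to all suitable tuples in the list, and its results, where defined, are appended. The instructions are:
\begin{enumerate}
\item query a point;
\item \emph{load} a number $2^j$ written in the program, with $j$ an integer and $|j|\le C\log\lambda$;
\item add, multiply, divide, or take a rational power with constant numerator and denominator;
\item compute the distance from a point to another point or to a facet of $X$;
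\item list a grid that is an $(r/C)$-net of $B(x,r)\cap X$, for an integer constant $C$;
\item run an earlier routine, or run $\mathrm{Descend}(x,r)$ with an earlier routine as its oracle, where $r_{\min}=1/(C\lambda)\le r\le C$ for an integer constant $C$.
\end{enumerate}
The length of a routine includes that of its subroutines. By Lemma~\ref{lem:descend}, a routine returns a list of constant length after at most $C\log^C(2\lambda)$ queries, whatever its input and the answers. Once a bound on these constants is fixed, there are only $C\log^C(2\lambda)$ routines, and they can be enumerated without knowing the instance.

It therefore suffices to show that a successful routine \emph{exists}. We may choose it with full knowledge of $P$, $w$ and $z^\star$. In particular, it can load, up to a factor two, constantly many instance-dependent numbers in $[\lambda^{-C},\lambda^C]$. We say that a routine \emph{finds} an item if its output contains that item, for all answers allowed by Theorem~\ref{thm:search}. Other entries are unrestricted. Hence a routine can handle constantly many cases by carrying out all of them.

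A positive function $\Phi$ is \emph{observable on} $U\subseteq\R^D$ if a single routine finds a number $\asymp\Phi(w(x))$ on every input $x$ with $w(x)\in U$. After multiplying by constantly many powers of two, it finds a number in $[\Phi(w(x)),2\Phi(w(x))]$.

\subsection{Charts}

Consider a box $R=\prod_{i=1}^n[-\rho_i,\rho_i]$ with $0\le n\le D$, a map $\phi:R\to w(X)$, and a continuous function $s>0$ on $R$. Put $\rho_{n+1}=1$, $s_0=s$, and $s_i\equiv\rho_i$ for $i\ge1$. For $0\le i\le n$ define
\begin{align*}
R^i&=\{v\in R:v_1=\dots=v_i=0\},\\
U_i(c)&=\{z:\dist(z,\phi(cR^i))\le c\rho_{i+1}\},\\
\Phi_i(z)&=\min_{v\in R^i}\bigl(|z-\phi(v)|+s_i(v)\bigr).
\end{align*}
So $\Phi_i$ is the distance to the sheet $\phi(R^i)$ at resolution $s_i$, and $U_i(c)$ is a collar around the middle of that sheet.

\begin{definition}[Chart]
The tuple $(R,\phi,s,F)$ is a \emph{chart of dimension $n$} if, for some constants:
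\begin{enumerate}
\item[(C1)] $\rho_1\lesssim\rho_2\lesssim\dots\lesssim\rho_{n+1}$, and $|\phi(u)-\phi(v)|\asymp|u-v|$.
\item[(C2)] $1/\lambda\lesssim s\lesssim\rho_1$, and $s(u)\lesssim s(v)+|u-v|$.
\item[(C3)] $F$ is tame and $\lambda^{-C}\le F\le\lambda^C$ on $R$. Also $F(u)\lesssim F(v)$ if $v\in cR$ and $|u-v|\le cs(v)$.
\item[(C4)] $\Phi_i$ is observable on $U_i(c)$ for $0\le i\le n$.
\item[(C5)] A single routine finds a number $\asymp F(v)$ on input $x$ whenever $v\in cR$ and $|w(x)-\phi(v)|\le cs(v)$.
\end{enumerate}
A \emph{refinement} is a tame map $\psi:\tilde R\to R$ from a box of the same dimension, such that $\psi(0)=0$, $\psi(\tilde R_\CC)\subseteq R_\CC$, $|\psi(u)-\psi(v)|\asymp|u-v|$, and $(\tilde R,\phi\circ\psi,s\circ\psi,F\circ\psi)$ is a chart.
\end{definition}

Refinements compose. We record four elementary facts.

\emph{Nearest points.} Let $\phi(v)$ be a point of $\phi(R^i)$ nearest to $z$. Every $u\in R^i$ satisfies $|u-v|\lesssim|z-\phi(u)|$. By (C1) and (C2),
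\begin{equation}\label{eq:nearest}
\Phi_i(z)\asymp|z-\phi(v)|+s_i(v),\qquad\text{and}\qquad v\in CcR^i\ \text{ if }z\in U_i(c).
\end{equation}

\emph{Simple refinements.} Shrinking each width by its own constant factor is a refinement. Indeed, on a small enough collar the nearest points lie in the smaller box, so \eqref{eq:nearest} gives (C4). Exchanging coordinates $1$ and $l$ is a refinement if $\rho_l\asymp\rho_1$. For $i=0$ and $i\ge l$ the sheets are unchanged, and for $1\le i<l$ we have $\Phi_i\asymp\rho_1$ on $U_i(c)$, which can be loaded.

\emph{Schwarz's lemma.} A holomorphic map $\psi:\tilde R_\CC\to R_\CC$ with $\psi(0)=0$ sends $t\tilde R_\CC$ into $tR_\CC$ for $t\le1$.

\emph{Openness.} If $\tilde R\subset\R^n$ has widths as in (C1) and $\psi:\tilde R\to\R^n$ is bi-Lipschitz, then $\psi(\tilde R)$ contains the $c\tilde\rho_1$-neighborhood of $\psi(\frac12\tilde R)$. This follows from invariance of domain, because that neighborhood misses $\psi(\partial\tilde R)$.

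\section{Search Properties under an Unknown Warp}\label{app:search}

\subsection{Descent}

\begin{proof}[Proof of Lemma~\ref{lem:descend}]
Define $\mathsf D_l(x,r)$ for $l=0,\dots,L$ as follows, and let $\mathrm{Descend}=\mathsf D_L$.
\begin{enumerate}
\item Consult the oracle at $x$. If $l=0$ or $r<r_{\min}$, return nothing.
\item Run $\mathsf D_{l-1}(x',2\theta r)$ for each $x'$ in a $(\theta r/M)$-net of $B(x,Mr)\cap X$ of constant size.
\item If, during step 2, the list at some point $y$ has no entry in $(r/2,10M^2r]$, abandon step 2 and return $\mathsf D_l(y,r/2)$. If several nested calls would restart at once, the outermost does.
\item Otherwise return $(x,r)$ together with all outputs of step 2.
\end{enumerate}
By induction, step 2 stays within distance $Mr+8M\theta r\le2Mr$ of $x$, and a restart stays within $2Mr+4M(r/2)=4Mr$. Each restart halves $r$ and discards the earlier outputs. This gives the stated bounds on locations, consultations and output size.

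Now assume that every list contains a correct entry. We claim that a completed call $\mathsf D_l(x,r)$ returns a stop, provided that $\Psi(x)\le r$ and every list it receives has at most $l$ entries in $(0,10M^2r]$. The case $l=L$ is the lemma. We use induction on $l$ and, for fixed $l$, on the number of restarts.

Each consulted point $y$ has $\Psi(y)\le r+4M^2r$, so its correct entry lies in $(0,10M^2r]$. Hence $l\ge1$. Also $r\ge\Psi(x)\ge r_{\min}$. If the call restarts at $y$, the correct entry at $y$ is at most $r/2$. Then $\Psi(y)\le r/2$, and the claim applies to $\mathsf D_l(y,r/2)$.

Suppose that there is no restart and that $(x,r)$ is not a stop. Then $\Psi\le\theta r$ somewhere in $B(x,Mr)\cap X$, so some net point has $\Psi(x')\le2\theta r$. Each list received by $\mathsf D_{l-1}(x',2\theta r)$ has an entry in $(r/2,10M^2r]$. It thus has at most $l-1$ entries in $(0,r/2]$. Since $r/2=10M^2\cdot2\theta r$, the claim applies to this call.
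\end{proof}

\subsection{Moving and Measuring in a Chart}

\begin{lemma}[Projection]\label{lem:project}
Fix a chart, an index $0\le i\le n$ and a constant $\eta>0$. There are a routine and constants $c,C$ with the following property. If $u\in cR^i$ and $t=|w(x)-\phi(u)|\le c\rho_{i+1}$, then on input $x$ the routine finds a point $y$ such that, for some $v\in R^i$,
\[
|w(y)-\phi(v)|\le\eta s_i(v),\qquad|v-u|\le Ct .
\]
\end{lemma}

\begin{proof}
If $t\le\eta s_i(u)$, take $y=x$ and $v=u$. Otherwise the $M$-Lipschitz function $\Psi=\Phi_i\circ w$ has $\Psi(x)\le(1+1/\eta)t$. By (C4), find $r\in[\Psi(x),2\Psi(x)]$, and run $\mathrm{Descend}(x,r)$ with the routine of (C4) as oracle. For small $c$, the image of $B(x,4Mr)\cap X$ lies in the collar of (C4). We therefore find a stop $(y_0,r')$ with $|y_0-x|\le4Mr$ and $r'\le r$.

Let $v$ attain the minimum defining $\Phi_i(w(y_0))$. The point $y_1=w^{-1}(\phi(v))$ lies in $B(y_0,Mr')$, so $s_i(v)\ge\Psi(y_1)>\theta r'$. An $(\eta\theta r'/M)$-net of $B(y_0,Mr')\cap X$ thus contains a suitable $y$. Finally, $|\phi(v)-\phi(u)|\le r'+4M^2r+t\lesssim t$.
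\end{proof}

By (C1), decreasing $c$ places $v$ in any prescribed constant dilate of $R^i$.

\begin{lemma}[Jets can be measured]\label{lem:jet}
Fix a chart and a constant $C_0$. There are a routine and a constant $c$ with the following property. If $v\in cR$, $0<r\le c\rho_1$ and $|w(x)-\phi(v)|\le C_0r$, then on input $(x,r)$ the routine finds a number $\asymp J_r(v)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tame}, some $u\in B(v,r/2)$ has $F(u)\asymp J_r(v)$, and $|\nabla F|\lesssim J_r(v)/r$ on $B(v,r)$. So $F\asymp J_r(v)$ on $B(u,c_1r)$ for a constant $c_1$. For any constant $c_2$, a constant-size net of $B(x,Cr)\cap X$ contains a point $x_1$ with $|w(x_1)-\phi(u)|\le c_2r$. Apply Lemma~\ref{lem:project} to $x_1$, with $i=0$ and $\eta$ the constant of (C5). For small $c_2$, the resulting point of $R$ lies in $B(u,c_1r)$. Now apply (C5).
\end{proof}

\subsection{Passing to a Hypersurface and Back}

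Fix a chart of dimension $n\ge1$. Write $v=(v_1,\bar v)$ and $\bar R=\prod_{i\ge2}[-\rho_i,\rho_i]$. Let $\chi$ be tame on $\bar R$, with Lipschitz constant $\lesssim1$, $\chi(0)=0$ and $|\chi|\le\rho_1/2$ on $\bar R_\CC$. Put
\[
\bar\phi(\bar v)=\phi(\chi(\bar v),\bar v).
\]
Bars mark the objects attached to $(\bar R,\bar\phi)$; thus $\bar\rho_i=\rho_{i+1}$. By Schwarz's lemma, $|\bar\phi(\bar v)-\phi(0,\bar v)|\lesssim t\rho_1$ on $t\bar R$. Hence
\begin{equation}\label{eq:slice}
\bar U_i(c)\subseteq U_{i+1}(Cc)\quad(i\ge0),\qquad\bar\Phi_i\asymp\Phi_{i+1}\quad(i\ge1).
\end{equation}
So $(\bar R,\bar\phi)$ always satisfies (C1), and (C4) for $i\ge1$.

\begin{lemma}[Lifting]\label{lem:lift}
Suppose that $(\bar R,\bar\phi,\bar s,\bar F)$ is a chart with a refinement $\bar\psi:\hat R\to\bar R$, and that $\bar s\circ\bar\psi\asymp\omega$ for a number $\omega\lesssim\rho_1$. For any sufficiently small constant $c_0$, define
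\[
\tilde R=[-c_0\omega,c_0\omega]\times\hat R,\qquad\psi(v_1,\bar v)=\bigl(v_1+\chi(\bar\psi(\bar v)),\ \bar\psi(\bar v)\bigr).
\]
If $s\circ\psi\lesssim\omega$, then $\psi$ is a refinement of $(R,\phi,s,F)$. Moreover, for each constant $j$,
\begin{equation}\label{eq:chain}
\max_{|\beta|\le j}|\partial^\beta F(0)|\,\omega^{|\beta|}\lesssim\max_{|\beta|\le j}|\partial^\beta(F\circ\psi)(0)|\,\omega^{|\beta|}.
\end{equation}
\end{lemma}

\begin{proof}
The map $\psi$ is tame and bi-Lipschitz, and it fixes $0$. It sends $\tilde R_\CC$ into $R_\CC$ once $c_0\omega\le\rho_1/2$. Hats mark the objects of the refined chart on $\hat R$, and tildes those on $\tilde R$.

Condition (C2) on $\hat R$ gives $\omega\lesssim\hat\rho_1$, so (C1) holds on $\tilde R$. Condition (C2) follows from $s\circ\psi\lesssim\omega$. Conditions (C3) and (C5) are inherited through Schwarz's lemma.

For (C4) with $i\ge1$, the sheet $\phi\circ\psi(\tilde R^i)$ equals $\bar\phi\circ\bar\psi(\hat R^{i-1})$. So $\tilde U_i=\hat U_{i-1}$ and $\tilde\Phi_i\asymp\hat\Phi_{i-1}$, where the case $i=1$ uses $\bar s\circ\bar\psi\asymp\omega$. For $i=0$, we have $\tilde U_0(c)\subseteq U_0(Cc)$. If $z\in\tilde U_0(c)$ and $\phi(v)$ is nearest to $z$ in $\phi(R)$, then $v$ is within $Cc\omega$ of $\psi(c\tilde R)$. By openness, $v\in\psi(\tilde R)$ for small $c$. Then \eqref{eq:nearest} gives $\tilde\Phi_0(z)\asymp\Phi_0(z)$, which is observable.

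The components of $\psi$ are $\lesssim\omega$ in absolute value on $B(0,c\omega)$. By Lemma~\ref{lem:tame}, the map $u\mapsto\psi(\omega u)/\omega$ has bounded derivatives at $0$ up to order $j$. Its differential has a bounded inverse, since $\psi$ is bi-Lipschitz. Its local inverse therefore has bounded derivatives at $0$ up to order $j$, and the chain rule gives \eqref{eq:chain}.
\end{proof}

\subsection{Order Reduction}

\begin{proposition}[Flattening]\label{prop:flat}
Every chart has a refinement $\psi$ with $F\circ\psi\lesssim F(0)$.
\end{proposition}

Say that a chart has \emph{order $\kappa$} if
\begin{equation}\label{eq:order}
\sup_RF\lesssim\max_{|\beta|\le\kappa}|\partial^\beta F(0)|\,\rho_1^{|\beta|}.
\end{equation}
When this is a hypothesis, $\kappa$ and the implied constant count among the constants of the chart. The proposition asks for a refinement of order $0$. We prove it by induction on the dimension, the case $n=0$ being trivial. In the next two lemmas, $n\ge1$ and the proposition is assumed in dimension $n-1$.

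\begin{lemma}[Reaching constant order]\label{lem:finite}
Every chart of dimension $n$ has a refinement of constant order.
\end{lemma}

\begin{proof}
Shrink the box by half, so that Lemma~\ref{lem:tame} applies around each of its points, and let $m$ be as in that lemma. Take $\chi=0$, $\bar s\equiv\rho_1$ and
\[
\bar F(\bar v)=\sum_{|\beta|\le m}\bigl(\rho_1^{|\beta|}\partial^\beta F(0,\bar v)\bigr)^2 .
\]
For each small constant $c$, Lemma~\ref{lem:tame} gives
\begin{equation}\label{eq:content}
\bar F(\bar v)^{1/2}\asymp J_{c\rho_1}(0,\bar v)\asymp\sup_{B((0,\bar v),c\rho_1)}F .
\end{equation}
We check that $(\bar R,\bar\phi,\bar s,\bar F)$ is a chart. Condition (C2) is clear. Condition (C3) follows from \eqref{eq:content}, used with $c$ and $2c$. Condition (C4) for $i=0$ holds by \eqref{eq:slice} and $\bar\Phi_0=\Phi_1$. Condition (C5) is Lemma~\ref{lem:jet} with a loaded radius $r\asymp\rho_1$.

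The inductive hypothesis gives a refinement $\bar\psi$ with $\bar F\circ\bar\psi\lesssim\bar F(0)$. Lift it with $\omega=\rho_1$. By \eqref{eq:content}, $F\circ\psi\lesssim\bar F(0)^{1/2}$. By \eqref{eq:chain}, the lifted chart has order $m$.
\end{proof}

\begin{lemma}[Lowering the order]\label{lem:lowerorder}
Every chart of dimension $n$ and order $\kappa\ge1$ has a refinement of order $\kappa-1$.
\end{lemma}

\begin{proof}
Let $\alpha$ attain the maximum in \eqref{eq:order}. If $|\alpha|<\kappa$ there is nothing to prove. Otherwise put $a=|\partial^\alpha F(0)|$. By Lemma~\ref{lem:tame}, $a\rho_1^\kappa\asymp\sup_RF$, so $a$ can be loaded. By the same lemma, for $\beta$ of constant order,
\begin{equation}\label{eq:cauchy}
|\partial^\beta F|\lesssim a\rho_1^\kappa\rho^{-\beta}\lesssim a\rho_1^{\kappa-|\beta|}\qquad\text{on }\tfrac12R_\CC .
\end{equation}
Taking $\beta=\alpha$ shows that $\rho_l\asymp\rho_1$ whenever $\alpha_l>0$. After an exchange of coordinates, we may assume that $\alpha_1>0$.

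\emph{Step 1: the hypersurface.} Put $q=\partial^{\alpha-e_1}F/\partial^\alpha F(0)$, so that $\partial_1q(0)=1$. By \eqref{eq:cauchy}, $|\partial_iq|\lesssim\rho_1/\rho_i$ and $|\partial_i\partial_1q|\lesssim1/\rho_i$ on $\frac12R_\CC$. Choose $c_1\le1/4$, smaller than the constant $c$ in (C3), with $|\partial_1q-1|\le1/2$ on $c_1R_\CC$. Then choose $c_2\le c_1$ with $|q(0,\bar v)-q(0)|\le c_1\rho_1/8$ on $c_2\bar R_\CC$.

Shrink $\rho_1$ by $c_1$ and the other widths by $c_2$, and keep the same notation. The bounds \eqref{eq:cauchy} now hold on all of $R_\CC$. For each $\bar v\in\bar R_\CC$, the map $v_1\mapsto v_1-q(v_1,\bar v)+q(0)$ is a $\frac12$-contraction of the disc $|v_1|\le\rho_1/2$ into itself. Let $\chi(\bar v)$ be its fixed point. Then $\chi$ is real on $\bar R$ and tame, with $\chi(0)=0$ and $|\partial_i\chi|\lesssim\rho_1/\rho_i\lesssim1$. Moreover,
\begin{equation}\label{eq:graph}
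|v_1-\chi(\bar v)|\le2|q(v)-q(0)|\qquad(v\in R).
\end{equation}

\emph{Step 2: the radius at which lower-order terms take over.} Define
\[
\tau(v)=\max_{|\beta|<\kappa}\bigl(|\partial^\beta F(v)|/a\bigr)^{1/(\kappa-|\beta|)},\qquad\omega=\tau(0).
\]
We claim that on $R$
\begin{equation}\label{eq:tau}
s\lesssim(F/a)^{1/\kappa}\le\tau\lesssim\rho_1,\qquad\tau(u)\lesssim\tau(v)+|u-v|,\qquad|v_1-\chi(\bar v)|\le2(\tau(v)+\omega).
\end{equation}
Condition (C3) and Lemma~\ref{lem:tame}, applied in the box before shrinking, give $F(v)\gtrsim|\partial^\alpha F(v)|s(v)^\kappa\ge as(v)^\kappa/2$. The bound $\tau\lesssim\rho_1$ follows from \eqref{eq:cauchy}. Derivatives of order $\kappa$ are $\lesssim a$, so Taylor's formula at $v$ gives $|\partial^\beta F(u)|\lesssim a(\tau(v)+|u-v|)^{\kappa-|\beta|}$ for $|\beta|<\kappa$. This is the second claim. The third follows from \eqref{eq:graph} and $|q|\le\tau$. In particular, $\omega$ can be loaded.

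\emph{Step 3: measuring $\tau$.} We show that a single routine finds a number $\asymp\tau(v)$ on input $y$, whenever $v\in cR$ and $|w(y)-\phi(v)|\le cs(v)$. The iteration is a finite version of that of \citet{dinkelbach1967}. Put
\[
b_j=\max_{|\beta|=j}|\partial^\beta F(v)|,\qquad\tau_j=(b_j/a)^{1/(\kappa-j)}\quad(j<\kappa),
\]
so that $\tau(v)=\max_{j<\kappa}\tau_j$. By (C5) we find $\tau_0$ within a factor two. By \eqref{eq:tau}, $\tau_0\gtrsim s(v)$.

Suppose that we have found some $\tau_j$ within a factor two, with $\tau_0\le\tau_j<\tau(v)$. If $2\tau_j$ exceeds the radius allowed in Lemma~\ref{lem:jet}, then $\tau_j\asymp\rho_1\asymp\tau(v)$ and we are done. Otherwise that lemma finds a number $\asymp J_{\tau_j}(v)$. Let $l<\kappa$ maximize
\[
b_l\tau_j^l=a\tau_j^\kappa(\tau_l/\tau_j)^{\kappa-l}.
\]
Since $\tau_j<\tau(v)$, the maximum exceeds $a\tau_j^\kappa$, and so $\tau_l>\tau_j$. By \eqref{eq:cauchy}, the terms of $J_{\tau_j}(v)$ of order at least $\kappa$ are $\lesssim a\tau_j^\kappa$. Hence $J_{\tau_j}(v)\asymp b_l\tau_j^l$. Trying every $l$, the routine finds $b_l$ and then $\tau_l$, each within a factor two. After at most $\kappa$ rounds it has found a number $\asymp\tau(v)$.

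\emph{Step 4: a chart on the hypersurface.} With $e=2\cdot\kappa!$, put
\[
\bar s(\bar v)=\tau(\chi(\bar v),\bar v)+\omega,\qquad
\bar F(\bar v)=\omega^e+\sum_{|\beta|<\kappa}\bigl(\partial^\beta F(\chi(\bar v),\bar v)/a\bigr)^{e/(\kappa-|\beta|)} .
\]
All exponents are even integers, so $\bar F$ is tame and $\bar F\asymp\bar s^{\,e}$. Conditions (C2) and (C3) for $(\bar R,\bar\phi,\bar s,\bar F)$ follow from \eqref{eq:tau}.

We next prove (C4) for $i=0$. Let $z=w(x)\in\bar U_0(c)$. Let $\bar\phi(\bar u)$ be a point of $\bar\phi(\bar R)$ nearest to $z$, at distance $t$, and put $u=(\chi(\bar u),\bar u)$. By \eqref{eq:nearest} and Schwarz's lemma,
\[
\bar\Phi_0(z)\asymp t+\tau(u)+\omega,\qquad u\in CcR .
\]
Fix a small constant $c_3$. If $t\ge c_3\rho_1$, then $\bar\Phi_0(z)\asymp t\asymp\Phi_1(z)$, which we find by \eqref{eq:slice} and (C4).

If $t<c_3\rho_1$, apply Lemma~\ref{lem:project} to $x$ with $i=0$. It finds $y$ such that some $v$ with $|v-u|\lesssim t$ satisfies the hypotheses of Step 3. We can therefore find a number comparable to
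\[
\Sigma=|x-y|+\tau(v)+\omega .
\]
It remains to show that $\Sigma\asymp\bar\Phi_0(z)$. By \eqref{eq:tau}, $\tau(v)\lesssim\tau(u)+t$ and $|x-y|\lesssim t+s(v)\lesssim t+\tau(v)$. So $\Sigma\lesssim\bar\Phi_0(z)$. Conversely, \eqref{eq:tau} gives
\[
|z-\bar\phi(\bar v)|\lesssim|x-y|+s(v)+|v_1-\chi(\bar v)|\lesssim\Sigma,\qquad
\bar s(\bar v)\lesssim\tau(v)+|v_1-\chi(\bar v)|+\omega\lesssim\Sigma .
\]
So $\bar\Phi_0(z)\lesssim\Sigma$, and (C4) holds.

For (C5), let $\bar v\in c\bar R$ and $|w(x)-\bar\phi(\bar v)|\le c\bar s(\bar v)$. Then $w(x)\in\bar U_0(Cc)$. For small $c$, (C2) and \eqref{eq:nearest} give $\bar\Phi_0(w(x))\asymp\bar s(\bar v)$. Hence $\bar F(\bar v)\asymp\bar\Phi_0(w(x))^e$, which we can find. Thus $(\bar R,\bar\phi,\bar s,\bar F)$ is a chart.

\emph{Step 5: lifting.} The inductive hypothesis gives a refinement $\bar\psi$ with $\bar F\circ\bar\psi\lesssim\bar F(0)\asymp\omega^e$. So $\bar s\circ\bar\psi\asymp\omega$. For the map $\psi$ of Lemma~\ref{lem:lift}, \eqref{eq:tau} gives $s\circ\psi\lesssim\tau\circ\psi\lesssim\omega$. Hence $\psi$ is a refinement, and
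\[
F\circ\psi\le a(\tau\circ\psi)^\kappa\lesssim a\omega^\kappa .
\]
By the definition of $\omega$, we have $a\omega^\kappa=|\partial^\beta F(0)|\omega^{|\beta|}$ for some $|\beta|\le\kappa-1$. By \eqref{eq:chain} and $\tilde\rho_1\asymp\omega$, the lifted chart has order $\kappa-1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Lemma~\ref{lem:finite} gives a refinement of constant order $m$. Apply Lemma~\ref{lem:lowerorder} $m$ times. The constants grow at each application, but the number of applications is fixed beforehand. The final constants therefore depend only on those of the original chart.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:search}}

Recall that $h=1$. By \eqref{eq:classical}, $|\nabla P|\lesssim\lambda$ on $B(z^\star,1)$.

\emph{The initial chart.} If $B(z^\star,1)\subseteq w(X)$, put $z^\circ=z^\star$ and $\rho_1=\dots=\rho_D=1/4$. Otherwise $w(X)$ is a box with sides at least $4$. Choose $z^\circ\in w(X)$ within $1/(4\lambda)$ of $z^\star$ and at distance at least $1/(4\lambda)$ from every facet. Let $\Gamma_i$ be the nearer facet normal to the $i$th axis, and put $\rho_i=\min\{1/4,\dist(z^\circ,\Gamma_i)\}$. Number the latent coordinates so that the $\rho_i$ are nondecreasing. In both cases set
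\[
\phi(v)=z^\circ+v,\qquad s\equiv1/\lambda,\qquad F(v)=1+P(z^\circ+v)^2 .
\]
Then $\phi(R)\subseteq w(X)\cap B(z^\star,1/2)$ and $F(0)\lesssim1$. Conditions (C1) and (C2) are clear. The gradient bound gives (C3). It also gives (C5), by squaring the answer to a query at $x$.

For (C4), note first that $\Phi_0=1/\lambda$ on $U_0(c)$. For $i\ge1$ and $z=w(x)\in U_i(c)$,
\[
\Phi_i(z)=\rho_i+\max_{l\le i}|z_l-z^\circ_l| .
\]
If $\rho_i=1/4$, this is $\asymp1$. Otherwise it is $\asymp\rho_i+\max_{l\le i}\dist(x,w^{-1}(\Gamma_l))$. Each $w^{-1}(\Gamma_l)$ is a facet of $X$, so a routine can compute this quantity.

\emph{Entering the refined chart.} Apply Proposition~\ref{prop:flat}, and let $R,\phi,U_i$ now refer to the refined chart. On $\phi(R)\subseteq B(z^\star,1)$ we have $|P|\lesssim1$.

We show by downward induction on $i$ that, for every constant $c$, some routine with input $x_0$ finds a point whose image lies in $U_i(c)$. For $i=D$ we have $U_D(c)=B(z^\circ,c)$, and a net of $B(x_0,2M)\cap X$ suffices. To pass from $i$ to $i-1$, first find a point with image in $U_i(c')$. Then apply Lemma~\ref{lem:project} with index $i$ and $\eta=c$. If $c'$ is small enough, the image of the result is within $c\rho_i$ of $\phi(cR^i)\subseteq\phi(cR^{i-1})$. So it lies in $U_{i-1}(c)$.

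By openness, $U_0(c)\subseteq\phi(R)$ for small $c$. Some routine, with constants depending only on $(D,M,k,K)$, therefore finds a point of the required kind. Search runs every routine within these bounds on $x_0$ and queries every point returned. By Appendix~\ref{app:routines}, this takes at most $C\log^C(2\lambda)$ queries. \qed

\section{No-Regret Properties of WOLS}

\subsection{Relative Measurements}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
Write $\mu=\mu(x)$, and note that $\mu\le4\cdot2^j$. Call stage $i$ \emph{inaccurate} if $|\bar y_i-f(x)|>2^i\eps$. This has probability at most $2e^{-(i+b+2)}$, and these probabilities sum to less than $e^{-b}$.

Suppose that no stage is inaccurate and that $\hat\mu=2^i$. Then $i=0$ or $|f(x)-\ell|>2^i\eps$, so $\hat\mu\le\mu$. If $i<j$, stage $i+1$ did not stop. So $|f(x)-\ell|\le6\cdot2^i\eps$ and $\mu\le7\hat\mu$. If $i=j$, the last bound is automatic.

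A return value $2^i>\mu$ requires stage $i$ to be inaccurate, which has probability at most $e^{-i}$. This gives the moment bound.

The stages with $2^i\ge\mu/16$ use $\lesssim b\log(2\mu)/(\eps\mu)^2$ evaluations in total. A stage with $2^i<\mu/16$ has $i<j$, and it is reached only if $|\bar y_{i+1}-f(x)|\ge\mu\eps/2$. Since $n_{i+1}\ge8/(2^{i+1}\eps)^2$, this has probability at most $2\exp(-\mu^2/4^{i+1})$. The expected number of evaluations in these stages is therefore
\[
\lesssim\frac{b\log(2\mu)}{(\eps\mu)^2}\sum_{2^i<\mu/16}\frac{\mu^2}{4^i}\,e^{-\mu^2/4^{i+1}}\lesssim\frac{b\log(2\mu)}{(\eps\mu)^2}.
\]
Each evaluation costs $\eps\mu$, and $\log(2\mu)\lesssim\sqrt\mu$.
\end{proof}

\subsection{Trials}

\begin{proof}[Proof of Lemma~\ref{lem:trial}]
\emph{Cost.} Let $\underline\mu(x)$ be the minimum of $\mu$ on $B(x,2Mh)\cap X$. The first measurement has expected cost $\lesssim1/\eps$. Given $x_0$ and $\lambda$, the others have total expected cost $\lesssim Q(\lambda)\log(4Q(\lambda))/(\eps\,\underline\mu(x_0)^{1/2})$. By the moment bound in Lemma~\ref{lem:measure}, it suffices to show, for each constant $C$, that
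\begin{equation}\label{eq:rare}
\int_X\frac{\log^C(2\mu(x))}{\underline\mu(x)^{1/2}}\,dx\lesssim1 .
\end{equation}
For $\Lambda=8,16,32,\dots$, let $S_\Lambda=\{x:\Lambda\le\mu(x)<2\Lambda,\ \underline\mu(x)<\Lambda/2\}$. Outside these sets the integrand is bounded. We show that $\vol S_\Lambda\lesssim\Lambda^{-1/(k\nu)}$. Summing over $\Lambda$ then proves \eqref{eq:rare}.

Assume that $S_\Lambda$ is nonempty, so that $\Lambda\eps\le4$. Put $H=(\Lambda\eps/8)^{1/\nu}$. Then $4M^2h\le H\le1$ and $h/H\asymp\Lambda^{-1/\nu}$. Cover $w(X)$ by $\lesssim H^{-D}$ balls of radius $H/2$. Consider one that meets $w(S_\Lambda)$, and let $B$ be its double. Choose a polynomial $p$ with $|g-p|\le\Lambda\eps/8$ on $B$.

By the definition of $S_\Lambda$, the ball $B$ contains two points within distance $2M^2h$ at which $g$ differs by more than $\Lambda\eps/2$. There $p$ differs by more than $\Lambda\eps/4$. Markov's inequality gives $\Lambda\eps\lesssim(h/H)\sup_B|p-\ell|$. On $w(S_\Lambda)\cap B$ we have $|p-\ell|\le3\Lambda\eps$. By the Remez inequality in \eqref{eq:classical}, this set has volume $\lesssim(h/H)^{1/k}H^D$. Sum over the balls, and note that $w$ changes volumes by at most a factor $M^D$.

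\emph{Success.} Let $|f^\star-\ell|\le\eps$. The function $g$ is constant along $D-d$ coordinate directions. So there are $\gtrsim h^{d-D}$ points $z^\star\in w(X)$ with $g(z^\star)=f^\star$ whose balls $B(z^\star,h)$ are disjoint. In case (a), a fraction at least $2^{-D}$ of each ball lies in $w(X)$. In case (b), invariance of domain shows that $w(X)$ contains the open ball of radius $M^{-2}$ around the image of a maximizer. We then choose all the balls inside it.

Fix one such ball $B=B(z^\star,h)$. Choose $p$ with $|g-p|\le h^\nu\le\eps$ on $B$, and put $P=(p-\ell)/\eps$. Then $|P(z^\star)|\le2$, and $\mu(x)$ is within a factor two of $1+|P(w(x))|$ whenever $w(x)\in B$. By \eqref{eq:classical}, $|P|\ge c\sup_B|P|$ on a subset of $B\cap w(X)$ of volume $\gtrsim h^D$. Summing over the balls, $w(x_0)$ falls in one of these subsets with probability $\gtrsim h^d\asymp\eps^{d/\nu}$.

Condition on such an $x_0$. With probability at least $1-e^{-1}-1/4$, every measurement in the trial satisfies $\mu/7\le\hat\mu\le\mu$. Then $\sup_B|P|\lesssim\lambda$. Every query with image in $B$ lies in $B(x_0,2Mh)$, so it is answered within a factor $14$ of $1+|P(w(x))|$. Theorem~\ref{thm:search} applies with a constant $K$, and some measured query has $\mu\le C$. The smallest answer is then at most $C$, and the returned point has $\mu\le7C=:C_1$.
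\end{proof}

\subsection{Level Tests}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
First consider an audit with no cap on its length. If $\mu(x)\le C_1$, it never ends with probability at least $1-\sum_{b\ge1}e^{-b}>2/5$. If $\mu(x)>7C_1$, it reaches round $b$ with probability at most $e^{-(b-1)}$. By Lemma~\ref{lem:measure}, its expected cost is then $\lesssim1/\eps$. Since each evaluation costs at least $\eps$, its expected length is $\lesssim\eps^{-2}$.

If $|f^\star-\ell|\le\eps$, each trial leads to an endless audit with conditional probability at least $c\eps^{d/\nu}$. The test rejects with probability at most $(1-c\eps^{d/\nu})^n\le\delta$, for large $C_2$.

If $\ell>f^\star+7C_1\eps$, then $\mu>7C_1$ everywhere. The audits have total expected length $\lesssim n/\eps^2$. They therefore reach $N$ evaluations with probability at most $\delta$, again for large $C_2$.

For any $\ell$, the trials and the audits of points with $\mu>7C_1$ have total expected cost $\lesssim n/\eps$. The other audits cost at most $7C_1\eps N\lesssim n/(\delta\eps)$.
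\end{proof}

\subsection{No-Regret Proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Instantaneous regret is nonnegative, so we may let the last pass run to completion. Consider one pass, conditionally on its past. A test in phase $j$ \emph{errs} if it rejects a level with $|\ell-f^\star|\le\eps_j$, or accepts one with $\ell>f^\star+7C_1\eps_j$. Phase $j$ contains an error with probability at most $(2A+1)\delta_j$. These probabilities sum to at most $1/2$.

Initially $|\ell_0-f^\star|\le A\eps_0$. If $|\ell_j-f^\star|\le A\eps_j$, then some tested level is within $\eps_j$ of $f^\star$. If also phase $j$ has no error, that level is accepted and
\[
|\ell_{j+1}-f^\star|\le7C_1\eps_j\le A\eps_{j+1}.
\]
In every case $|\ell_{j+1}-\ell_j|\le A\eps_j$. So if the first error occurs in phase $i$, then $|\ell_j-f^\star|\le3A\eps_i$ for all $j>i$. Since $\delta_i\eps_i\le\eps_J2^{-\gamma(J-i)}$,
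\begin{equation}\label{eq:level}
\E|\ell_j-f^\star|\le A\eps_j+3A(2A+1)\sum_{i<j}\delta_i\eps_i\lesssim\eps_j .
\end{equation}

An evaluation at $x$ during a test of level $\ell$ in phase $j$ has regret
\[
f^\star-f(x)\le|f^\star-\ell|+|f(x)-\ell|\le\Bigl(1+A+\frac{|f^\star-\ell_j|}{\eps_j}\Bigr)\,\eps_j\mu(x).
\]
The factor in parentheses is fixed before phase $j$ begins, and the cost bound of Lemma~\ref{lem:test} holds for every level. By \eqref{eq:level} and $d/\nu=2\gamma$, the expected regret of the pass is
\[
\lesssim\sum_{j=0}^J\eps_j^{-1-d/\nu}\,\frac{\log(1/\delta_j)}{\delta_j}
\lesssim\eps_J^{-1-d/\nu}\sum_{j=0}^J(J-j+1)2^{-\gamma(J-j)}
\lesssim T^{(\nu+d)/(2\nu+d)} .
\]
If the pass has no error, some test in phase $J$ accepts. That test alone uses $N\ge\eps_J^{-2-d/\nu}\ge T$ evaluations. Each pass is therefore the last with conditional probability at least $1/2$. The total expected regret is at most twice the bound for one pass.
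\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Divide the observations by $\max\{CB_g,\sigma\}$, and apply Lemma~\ref{lem:matern} and Theorem~\ref{thm:main}. For the lower bound take $w(x)=x$, so that the last $D-d$ coordinates have no effect. \citet{scarlett2017} show that, for fixed $\nu,d,B_g,\sigma$, every policy has worst-case expected regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ on the Mat\'ern ball over $[0,1]^d$.
\end{proof}

\section{Constructions for the Failure Cases}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Both parts use a standard change of measure. Let $f_0$ be any function, and let the $f_a$ be $n$ objectives with disjoint sets $S_a$. Suppose that $|f_a-f_0|\le4\Delta$ on $S_a$. Off $S_a$, suppose that $|f_a-f_0|\le1/T$ and $\max f_a-f_a\ge\Delta$. Let $T\ge2$ and $n\ge\max\{4,32T\Delta^2\}$.

Under $f_0$, some $S_a$ receives at most $T/n$ evaluations in expectation. The Kullback--Leibler divergence of the history under $f_0$ from the history under $f_a$ is then at most $\frac12(16\Delta^2T/n+1/T)\le\frac12$. By Pinsker's inequality, $S_a$ receives at most $3T/4$ evaluations in expectation under $f_a$. The expected regret on $f_a$ is thus at least $T\Delta/4$.

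Below, $g$ is given on $[-1,2]^D$ by a polynomial. A smooth cutoff and a small constant factor make it satisfy Assumption~\ref{ass:g}. This affects only constants.

(i) Let $o$ be the center of $X$, let $\|\cdot\|$ be the Euclidean norm, and put $g(z)=-\|z-o\|^2$ and $r=cT^{-1/(4+D)}$. Let $\zeta$ interpolate linearly between
\[
(0,0),\qquad(r,r),\qquad(\tfrac14,r+\tfrac1T),\qquad(\tfrac12,\tfrac12),
\]
and put $\zeta(t)=t$ for $t\ge1/2$. For large $T$, its slopes lie in $(0,2]$. The radial map $Z(z)=o+\zeta(\|z-o\|)(z-o)/\|z-o\|$, with $Z(o)=o$, is then a uniformly Lipschitz homeomorphism of $X$ that fixes $\partial X$.

For $\|a-o\|\le1/8$, put $V_a(x)=x+(1-4\|x-o\|)_+(a-o)$. This is a $\frac12$-Lipschitz perturbation of the identity, so it is bi-Lipschitz. It sends $o$ to $a$ and fixes every point with $\|x-o\|\ge1/4$. Define
\[
w_a=Z\circ V_a^{-1},\qquad f_a=g\circ w_a,\qquad f_0(x)=-\max\{r,\zeta(\|x-o\|)\}^2,
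\]
and let $S_a=V_a(\{z:\|z-o\|\le r\})$.

Where $\|x-o\|\ge1/4$, we have $f_a=f_0$. At all other points off $S_a$, both functions lie in $[-(r+1/T)^2,-r^2]$. On $S_a$ we have $-r^2\le f_a\le0=\max f_a$. The conditions above therefore hold with $\Delta=r^2$. Each $S_a$ lies within distance $3r/2$ of $a$, so we can choose $n\asymp r^{-D}$ disjoint sets. For small $c$ we have $n\ge32Tr^4$. The regret is at least $Tr^2/4\asymp T^{(2+D)/(4+D)}$.

(ii) Write $x=(x_1,\bar x)$, and put $g(z)=z_1$, $f_0(x)=x_1$ and $r=cT^{-1/(D+1)}$. For $a\in[0,1]^{D-1}$, the map
\[
w_a(x)=\bigl(x_1+\tfrac12(r-|\bar x-a|)_+,\ \bar x\bigr)
\]
is $2$-bi-Lipschitz. Take $f_a=g\circ w_a$, $S_a=\{x:|\bar x-a|<r\}$ and $\Delta=r/2$. There are $n\asymp r^{1-D}$ disjoint such sets, and $n\ge32T\Delta^2$ for small $c$. The regret is at least $Tr/8\asymp T^{D/(D+1)}$.
\end{proof}

\end{document}
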